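\documentclass[11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmrk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}

\title{\bf A short convergence proof for a double inertial subgradient extragradient algorithm for non-monotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh and Chandok proved that their modified double inertial subgradient extragradient method converges weakly for a class of non-monotone variational inequalities with finitely many solutions in a real Hilbert space. This paper gives a short and self-contained proof of their theorem. We estimate the half-space projection at the point produced by the first projection, control both inertial steps with one nonnegative energy, and identify the weak limit by an argument on the real line. The proof also shows that the inertial and relaxation parameters need not be monotone and that the solution set may be countable.
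\end{abstract}

\noindent{\bf Keywords:} Variational inequality, Non-monotone mapping, Double inertial method, Weak convergence.\\
{\bf 2020 Mathematics Subject Classification:} 47J20, 47J25, 65K15.

\section{Introduction}

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $\F:H\to H$. The variational inequality problem asks for a point of
\[
VI(C,\F)=\{x\in C:\langle \F x,y-x\rangle\ge0\ \text{for all } y\in C\}.
\]
Its dual problem has the solution set
\[
S_{\F}=\{x\in C:\langle \F y,y-x\rangle\ge0\ \text{for all } y\in C\}.
\]
For non-monotone operators, the condition $S_{\F}\ne\emptyset$ is a common substitute for monotonicity.

Korpelevich's extragradient method \cite{Kor} treats monotone problems with two projections onto $C$ per iteration. He \cite{He} and Sun \cite{Sun} developed projection and contraction methods, in which the length of the second step is computed from the first. Censor et al.\ \cite{CGR} showed that a half-space can take the place of $C$ in the second projection, and Dong et al.\ \cite{DJG} joined these two ideas.

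Inertial steps go back to Polyak \cite{Pol}. Alvarez and Attouch \cite{AA} added them to the proximal point method and gave an energy argument for nondecreasing inertial parameters that has become standard. Yao et al.\ \cite{YIS} used two inertial steps in the subgradient extragradient method. Cortild and Peypouquet \cite{CP} analyzed double inertia for general families of quasi-nonexpansive operators, assuming that a weighted mean of the two inertial parameters is nondecreasing.

For non-monotone problems, Liu and Yang \cite{LY} obtained weak convergence when the solution set is finite. Recently, Singh and Chandok \cite[Theorem 4.1]{SC} proved such a theorem for a method that combines double inertia, a projection and contraction step onto a half-space, and a self-adaptive step-size. Their theorem is the subject of this paper.

\section{Motivation}

Most of the proof in \cite{SC} is spent on three tasks. First, a contraction inequality is derived, along the lines of \cite[Lemma 3.3]{DJG}, by expanding squared distances to a dual solution and estimating the cross terms. Second, an energy of Alvarez--Attouch type is shown to decrease. This requires comparing the parameters at consecutive indices. Since that energy has no evident sign, it also requires further recursions to bound the iterates and then the energy itself. Third, the weak cluster points are separated by intersections of half-spaces, with the help of \cite[Lemma 3.5]{LY}. One could treat the second task by \cite[Proposition 2.1]{CP}, but this only moves the work into the proof of that result.

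Our proof replaces each of the three arguments. Its main features are as follows.
\begin{enumerate}
\item The contraction inequality is reduced to an estimate at the point $y_n$ given by the first projection. There it follows from the theorem of Pythagoras (Lemma \ref{lem:contr}).
\item The energy is a sum of squares that dominates half the squared distance to a dual solution. One inequality therefore gives both boundedness and vanishing residuals, and consecutive parameters are never compared (Lemma \ref{lem:energy}).
\item No separation lemma is needed. We use only that a real sequence with vanishing increments clusters at every point between its lower and upper limits (Theorem \ref{thm:main}).
\end{enumerate}

Several ingredients come from earlier work. The two inequalities behind the first item have the form used by Solodov and Svaiter \cite{SS} for the hybrid proximal extragradient method. The weights in the second item are those of Attouch and Cabot \cite{AC}, applied to the weighted mean that appears in \cite{CP,SC}; energies of a similar shape are familiar from accelerated gradient methods. The third item is the scalar case of Ostrowski's theorem on cluster sets \cite{Ost}. Lemma \ref{lem:step} is standard, and Lemma \ref{lem:cluster} is the limiting argument of \cite{LY} and \cite[Lemma 4.1]{SC} without the case distinction. We prove all of these facts below.

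Section 3 lists the elementary tools. Section 4 states the algorithm and proves the theorem, and Section 5 concludes.

\section{Preliminaries}

We write $\rightharpoonup$ for weak convergence. Every bounded sequence in $H$ has a weakly convergent subsequence, and $C$ is weakly closed. The metric projection $P_C$ satisfies
\begin{equation}\label{eq:proj}
\langle z-P_Cz,\,x-P_Cz\rangle\le0\quad\text{for all } z\in H,\ x\in C.
\end{equation}
If $T=\{x\in H:\langle g,x-y\rangle\le0\}$, then $u=P_Tz$ satisfies
\begin{equation}\label{eq:half}
u=z-mg,\qquad m\ge0,\qquad \langle g,u-y\rangle\le0,\qquad m\langle g,u-y\rangle=0,
\end{equation}
where $m=\max\{0,\langle g,z-y\rangle\}/\|g\|^2$ if $g\ne0$, and $m=0$ otherwise. Finally, for $x,y\in H$ and $s,k\in\mathbb R$,
\begin{align}
\|(1-s)x+sy\|^2&=(1-s)\|x\|^2+s\|y\|^2-s(1-s)\|x-y\|^2,\label{eq:conv}\\
k\|x+y\|^2&\le(1+k)\|x\|^2+k(1+k)\|y\|^2.\label{eq:young}
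\end{align}
The two sides of \eqref{eq:young} differ by $\|x-ky\|^2$.

\section{Main Results}

The hypotheses of \cite{SC}, with their original numbering, are the following. Here $\bar\theta>2$ is fixed.
\begin{enumerate}
\item[(A1)] $\F$ is $L$-Lipschitz on $H$ and sequentially weakly continuous on $C$.
\item[(A2)] $S_{\F}\ne\emptyset$.
\item[(A3)] Whenever $z_n\rightharpoonup z$ and $\limsup_n\langle\F z_n,z_n\rangle\le\langle\F z,z\rangle$, one has $\langle\F z_n,z_n\rangle\to\langle\F z,z\rangle$.
\item[(A4)] $0\le\nu_n\le\nu_{n+1}\le1$.
\item[(A5)] $0\le\xi_n\le\xi_{n+1}\le\xi<\min\{1-\sqrt{2/\bar\theta},\,\nu_1\}$.
\item[(A6)] $0<\alpha\le\alpha_n\le\alpha_{n+1}<1/(1+\bar\theta)$.
\item[(A7)] $\delta_n\ge1$, $\chi_n\ge1$ and $\zeta_n\ge0$, with $\delta_n\to1$, $\sum_n(\chi_n-1)<\infty$ and $\sum_n\zeta_n<\infty$.
\end{enumerate}
From (A4)--(A6) we need only the following immediate consequence.
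\begin{enumerate}
\item[(B)] $0\le\xi_n\le\nu_n\le1$, \ $\xi_n\le1-\sqrt{2/\bar\theta}$ \ and \ $0<\alpha\le\alpha_n\le1/(1+\bar\theta)$.
\end{enumerate}
Throughout this section we assume (A1)--(A3), (A7) and (B).

\medskip
\noindent{\bf Algorithm 4.1} (Singh and Chandok \cite{SC}).

\noindent{\bf Initialization.} Take $\mu\in(0,1)$, $\lambda_1>0$, $0<\sigma/2<\beta<1/\mu$ and $x_0,x_1\in H$. For $n\ge1$, perform the following steps.

\noindent{\bf Step 1.} Put $w_n=x_n+\nu_n(x_n-x_{n-1})$, $y_n=P_C(w_n-\beta\lambda_n\F w_n)$ and
\begin{equation}\label{eq:rule}
\lambda_{n+1}=\min\Big\{\frac{\mu\delta_n\|w_n-y_n\|}{\|\F w_n-\F y_n\|},\ \chi_n\lambda_n+\zeta_n\Big\},
\end{equation}
where the quotient is read as $+\infty$ if $\F w_n=\F y_n$.

\noindent{\bf Step 2.} Put $u_n=P_{T_n}(w_n-\sigma\lambda_nd_n\F y_n)$, where
\begin{align*}
g_n&=w_n-\beta\lambda_n\F w_n-y_n,& T_n&=\{x\in H:\langle g_n,x-y_n\rangle\le0\},\\
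\eta_n&=w_n-y_n-\beta\lambda_n(\F w_n-\F y_n),& d_n&=\langle w_n-y_n,\eta_n\rangle/\|\eta_n\|^2.
\end{align*}

\noindent{\bf Step 3.} Put $v_n=x_n+\xi_n(x_n-x_{n-1})$ and $x_{n+1}=(1-\alpha_n)v_n+\alpha_nu_n$.

\begin{rmrk}
In \cite{SC} the iteration halts if $w_n=y_n$ or $\F y_n=0$, since $y_n$ is then a solution. We omit this test and set $d_n=0$ when $\eta_n=0$. Every infinite run of the original method is a run of Algorithm 4.1.
\end{rmrk}

The definitions and \eqref{eq:proj} give
\begin{equation}\label{eq:normal}
\beta\lambda_n\F y_n=\eta_n-g_n,\qquad \langle g_n,x-y_n\rangle\le0\quad\text{for all }x\in C.
\end{equation}
We fix $\kappa\in(\beta\mu,1)$ and put
\[
\underline\lambda=\min\{\lambda_1,\mu/L\},\qquad \rho=\sigma/\beta\in(0,2),\qquad c=\rho(2-\rho)(1-\kappa^2)\in(0,1).
\]

\begin{lemma}\label{lem:step}
We have $\lambda_n\ge\underline\lambda$ for all $n$, and there is $n_0$ such that
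\begin{equation}\label{eq:rel}
\|w_n-y_n-\eta_n\|\le\kappa\|w_n-y_n\|\quad\text{for all }n\ge n_0.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:rule}, $\lambda_{n+1}\ge\min\{\mu/L,\lambda_n\}$, which gives the lower bound. Also $\ln\lambda_{n+1}\le\ln\lambda_n+\varepsilon_n$, where $\varepsilon_n=\chi_n-1+\zeta_n/\underline\lambda$ is summable. Thus $\ln\lambda_n+\sum_{j\ge n}\varepsilon_j$ is nonincreasing and bounded below, so $\lambda_n$ has a positive limit. By \eqref{eq:rule} again,
\[
\|w_n-y_n-\eta_n\|=\beta\lambda_n\|\F w_n-\F y_n\|\le\beta\mu\delta_n\frac{\lambda_n}{\lambda_{n+1}}\|w_n-y_n\|,
\]
and the coefficient on the right tends to $\beta\mu<\kappa$.
\end{proof}

\begin{lemma}\label{lem:cluster}
If $w_{n_j}\rightharpoonup v^*$ and $\|w_{n_j}-y_{n_j}\|\to0$, then $v^*\in VI(C,\F)$.
\end{lemma}

\begin{proof}
We have $y_{n_j}\rightharpoonup v^*$, so $v^*\in C$ and $\F y_{n_j}\rightharpoonup\F v^*$. Moreover, $\eta_{n_j}\to0$ by \eqref{eq:rel}. For $x\in C$, \eqref{eq:normal} gives
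\begin{equation}\label{eq:gap}
\langle\F y_n,y_n-x\rangle\le\frac{\|\eta_n\|\,\|y_n-x\|}{\beta\underline\lambda}.
\end{equation}
Hence $\limsup_j\langle\F y_{n_j},y_{n_j}\rangle\le\langle\F v^*,x\rangle$ for every $x\in C$. Taking $x=v^*$ and using (A3), we see that the left side equals $\langle\F v^*,v^*\rangle$. Therefore $\langle\F v^*,x-v^*\rangle\ge0$ for every $x\in C$.
\end{proof}

Next we show that Step 2 reduces the squared distance to any dual solution at least as much as it reduces the squared distance to $y_n$.

\begin{lemma}\label{lem:contr}
For $p\in S_{\F}$ and $n\ge n_0$,
\begin{equation}\label{eq:contr}
\|u_n-p\|^2-\|w_n-p\|^2\ \le\ \|u_n-y_n\|^2-\|w_n-y_n\|^2\ \le\ -c\|w_n-y_n\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $n$ and put $r=w-y$. By \eqref{eq:rel}, $\langle r,\eta\rangle\ge(1-\kappa)\|r\|^2$, so $d\ge0$. By \eqref{eq:half}, $w-u=\sigma\lambda d\,\F y+mg$ with $m\ge0$. Both $\F y$ and $g$ have nonnegative inner product with $y-p$, by the definition of $S_{\F}$ and \eqref{eq:normal}. Hence $\langle w-u,y-p\rangle\ge0$, which is equivalent to the first inequality.

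For the second, \eqref{eq:normal} gives $u-y=(r-\rho d\eta)+(\rho d-m)g$. By \eqref{eq:half}, the last term has nonpositive inner product with $u-y$. Thus $\|u-y\|^2\le\langle r-\rho d\eta,u-y\rangle$, and so $\|u-y\|\le\|r-\rho d\eta\|$. Since $d\eta$ is the orthogonal projection of $r$ onto $\mathbb R\eta$, we have
\[
\|d\eta\|^2=\|r\|^2-\|r-d\eta\|^2\ge\|r\|^2-\|r-\eta\|^2\ge(1-\kappa^2)\|r\|^2,
\]
and therefore $\|r-\rho d\eta\|^2=\|r\|^2-\rho(2-\rho)\|d\eta\|^2\le(1-c)\|r\|^2$.
\end{proof}

We now turn to the inertial steps.

\begin{lemma}\label{lem:energy}
The sequence $\{x_n\}$ is bounded, $\sum_n\|w_n-y_n\|^2<\infty$, and $\|x_{n+1}-x_n\|\to0$.
\end{lemma}

\begin{proof}
\emph{The weights.} Put $\gamma_n=(1-\alpha_n)\xi_n+\alpha_n\nu_n$ and $h=\sqrt{\bar\theta/2}>1$. By (B), $\gamma_n\ge\xi_n$ and
\[
1-\gamma_n\ge(1-\alpha_n)(1-\xi_n)\ge\frac{2h^2}{2h^2+1}\cdot\frac1h\ge\frac{2}{2h+1}.
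\]
Thus $\gamma_n\le\gamma:=\frac{2h-1}{2h+1}<1$. The numbers $k_n=\gamma_n+\gamma_n\gamma_{n+1}+\gamma_n\gamma_{n+1}\gamma_{n+2}+\cdots$ therefore lie between $0$ and $\frac{\gamma}{1-\gamma}=h-\frac12$, and they satisfy
\begin{equation}\label{eq:k}
k_n=(1+k_{n+1})\gamma_n,\qquad 2k_n(1+k_n)\le2h^2=\bar\theta.
\end{equation}

\emph{The energy.} Fix $p\in S_{\F}$ and put
\[
e_n=x_n-x_{n-1},\qquad a_n=\|x_n-p\|^2,\qquad b_n=a_n-a_{n-1}+2\|e_n\|^2.
\]
By \eqref{eq:conv}, for every real $s$,
\begin{equation}\label{eq:line}
\|x_n+se_n-p\|^2=a_n+sb_n-s(1-s)\|e_n\|^2.
\end{equation}
Define $E_n=a_n+k_nb_n+2k_n^2\|e_n\|^2$. Taking $s=2k_n$ in \eqref{eq:line} shows that
\begin{equation}\label{eq:pos}
2E_n=a_n+\|x_n+2k_ne_n-p\|^2+2k_n\|e_n\|^2\ge a_n.
\end{equation}

\emph{The descent.} Let $n\ge n_0$. By \eqref{eq:line}, $\|v_n-p\|^2\le a_n+\xi_nb_n$ and $\|w_n-p\|^2\le a_n+\nu_nb_n$. Since $x_{n+1}-v_n=\alpha_n(u_n-v_n)$, it follows from \eqref{eq:conv}, \eqref{eq:contr} and (B) that
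\begin{align}
a_{n+1}&=(1-\alpha_n)\|v_n-p\|^2+\alpha_n\|u_n-p\|^2-\frac{1-\alpha_n}{\alpha_n}\|x_{n+1}-v_n\|^2\notag\\
&\le a_n+\gamma_nb_n-\bar\theta\|x_{n+1}-v_n\|^2-\alpha c\|w_n-y_n\|^2.\label{eq:a}
\end{align}
Write $k=k_{n+1}$. Applying \eqref{eq:young} to $e_{n+1}=\xi_ne_n+(x_{n+1}-v_n)$, and using $\xi_n\le\gamma_n$ and \eqref{eq:k}, we get
\begin{equation}\label{eq:e}
2k\|e_{n+1}\|^2\le2(1+k)\gamma_n^2\|e_n\|^2+\bar\theta\|x_{n+1}-v_n\|^2.
\end{equation}
The terms with $\bar\theta$ cancel when \eqref{eq:a} and \eqref{eq:e} are added. As $(1+k)\gamma_n=k_n$, we obtain
\begin{align*}
E_{n+1}&=a_n+(1+k)\big(a_{n+1}-a_n+2k\|e_{n+1}\|^2\big)\\
&\le a_n+k_nb_n+2k_n^2\|e_n\|^2-\alpha c\|w_n-y_n\|^2=E_n-\alpha c\|w_n-y_n\|^2.
\end{align*}
Together with \eqref{eq:pos}, this proves the first two assertions.

Finally, $e_{n+1}=\gamma_ne_n+\alpha_n(u_n-w_n)$, and $\|u_n-w_n\|\le2\|w_n-y_n\|\to0$ by the second inequality in \eqref{eq:contr}. The finite number $\ell=\limsup_n\|e_n\|$ thus satisfies $\ell\le\gamma\ell$, so $\ell=0$.
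\end{proof}

We can now prove the theorem. The case of (A1)--(A7) with a finite solution set is \cite[Theorem 4.1]{SC}.

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A7) hold or, more generally, that (A1)--(A3), (A7) and (B) hold. If $VI(C,\F)$ is finite or countable, then the iterates $x_n$ of Algorithm 4.1 converge weakly to a point of $VI(C,\F)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:energy}, $\{x_n\}$ is bounded, $w_n-x_n\to0$ and $w_n-y_n\to0$. By Lemma \ref{lem:cluster}, every weak subsequential limit of $\{x_n\}$ lies in $VI(C,\F)$. Let $v^*$ be one of them.

Fix $z\in H$ and put $s_n=\langle x_n,z\rangle$, so that $s_{n+1}-s_n\to0$. Suppose that $\liminf_n s_n<t<\limsup_n s_n$. Then $s_n\le t<s_{n+1}$ for infinitely many $n$, and $s_n\to t$ along these indices. Passing to a further subsequence along which $x_n$ converges weakly, we find that $t=\langle v,z\rangle$ for some $v\in VI(C,\F)$. Only countably many numbers have this form, so they cannot fill a nonempty open interval. Hence $\{s_n\}$ converges, and its limit must be $\langle v^*,z\rangle$. Since $z$ is arbitrary, $x_n\rightharpoonup v^*$.
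\end{proof}

\begin{rmrk}
Weak continuity and (A3) were used only to pass to the limit in Lemma \ref{lem:cluster}. The other estimates therefore also give the strong convergence in \cite[Theorem 4.3]{SC}. Indeed, let $\F$ be Lipschitz and strongly pseudo-monotone with modulus $\tau>0$, and let $p$ be the solution. Then $\langle\F y,y-p\rangle\ge\tau\|y-p\|^2$ for all $y\in C$, so $p\in S_{\F}$. By \eqref{eq:gap} and Lemma \ref{lem:energy}, $\|y_n-p\|\le\|\eta_n\|/(\tau\beta\underline\lambda)\to0$ and $x_n-y_n\to0$. Hence $x_n\to p$.
\end{rmrk}

\section{Conclusion}

We have proved the weak convergence theorem of Singh and Chandok, for its full range of parameters, from elementary facts about Hilbert spaces. The proof rests on the two inequalities \eqref{eq:contr} and the descent of one nonnegative energy. It shows that the parameters $\nu_n$, $\xi_n$ and $\alpha_n$ may vary arbitrarily within the bounds (B), and that a countable solution set is enough. We have not tried to optimize these bounds; for constant parameters, wider ranges are known in the fixed point setting of \cite{CP}.

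\end{document}
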